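# Optimal Estimation of the Size of a Diffusion Tree from Incomplete Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

A chain letter spreads along a hidden tree with $n$ nodes. Each participant publishes a copy with an unknown probability $\delta$, and each published copy discloses a path to the root. Chierichetti, Kleinberg and Liben-Nowell estimated $n$ to within a factor $1\pm\epsilon$, with failure probability $\exp(-\Omega(\epsilon^2\delta\min(\delta,k^{-1})n))$ when no node has more than $k$ children. How well can this task be done, and on which trees?

We determine the best exponent attainable by any algorithm, including its leading constant, for small $\epsilon,\delta$ and all $n,k$. For fixed $k$ it is $(\frac12+o(1))\epsilon^2\delta^2n\log_k\delta^{-1}$. We also remove the degree bound, identifying one parameter that governs the attainable accuracy around an arbitrary tree. For critical branching processes we lower the required sampling rate from roughly $n^{-1/2}$ to the optimal order $n^{-2/3}$. Finally, we give an estimator that tolerates locally dependent decisions to publish.

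## 1 Introduction

A petition forwarded by e-mail leaves no central record of its progress. Our evidence comes from the few copies that become public, each carrying the names of the people through whom it passed. Liben-Nowell and Kleinberg [9] assembled such copies into large trees, and found them to consist mostly of nodes with a single child. Golub and Jackson [5] showed by simulation that partial observation of a branching process can produce this shape. Since the visible tree is so distorted, even counting the participants is a nontrivial problem.

**Observing a Diffusion Tree.** Chierichetti, Kleinberg and Liben-Nowell [1] formalized the problem through *$\delta$-sampling*. Every node of a rooted $n$-node tree $T$ is *exposed* independently with probability $\delta\in(0,1)$. The exposed nodes and their ancestors are *revealed*, and form a tree $T_\delta$. An estimator sees the shape of $T_\delta$ with the exposed nodes marked, and is not told $\delta$. It *fails* if its output differs from $n$ by more than $\epsilon n$, where $0<\epsilon\le1$.

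Call a node *internal* if it has an exposed proper descendant. Let $E$ be the set of exposed nodes, $X$ the number of internal nodes, and $Y$ the number of exposed internal nodes. The estimator of [1] is
$$\hat n=|E|\cdot X/Y,$$
which we regard as failing if $Y=0$. Its main guarantee [1, Corollary 3.4] concerns *$k$-ary* trees, meaning those with at most $k$ children per node. On these it fails with probability at most
$$\exp\left(-\Omega(\epsilon^2\delta\min(\delta,k^{-1})\,n)\right).\tag{1}$$

**The Limits of Estimation: Some Basic Questions.** The estimator $\hat n$ reduces the observed tree to three numbers. Could another algorithm do better by using depths and branching patterns? And what should replace (1) when degrees are large, given that one node with $n/2$ children makes it vacuous?

Related work has estimated offspring distributions from sampled paths [11] and derived likelihoods for the size of a uniformly random transmission forest [6]. In phylogenetics, different birth–death models are known to give identically distributed reconstructed trees [10, 12], and sampled ancestors are used to infer sampling parameters [4]. Our lower bounds use a discrete analogue of this non-identifiability. To our knowledge, the only previous lower bound for the present problem is the example of a star in [1].

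**Our Results: Optimal Size Estimation.** For $k\ge2$, put $d_0=0$, $d_j=k+\dots+k^j$, and
$$\phi=\phi_k(\delta)=\sum_{j\ge1}k^{-j}\left((1-\delta)^{d_{j-1}}-(1-\delta)^{d_j}\right).$$
Our main result, Theorem 3.3, says that the smallest worst-case failure probability on $k$-ary trees is, up to a constant factor,
$$\exp\left(-(\tfrac12+o(1))\,\epsilon^2\delta n\phi\right)$$
as $\epsilon,\delta\to0$, uniformly in $n$ and $k$. The estimator $\hat n$ attains it.

This exponent exceeds that of (1) by a factor of order $1+\log_k\delta^{-1}$. When $\delta\le k^{-\alpha}$ with $\alpha>2$, an upper bound of this order, with an unspecified constant, can also be assembled from Theorem 2.1 and Corollary 3.2 of [1]. The exact constant and the lower bound against all estimators require new arguments.

For trees of arbitrary degree, the governing parameter is $\mu=\mathbb E[Y]$. On every tree, $\hat n$ fails with probability at most $4e^{-\epsilon^2\mu/48}$ (Theorem 3.2). Conversely, no estimator has relative error $o(\mu^{-1/2})$ throughout the family obtained by adding leaves to a given tree (Theorem 3.5).

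**Our Results: Consequences and Extensions.** For critical branching processes, the analysis in [1] requires $\delta\ge n^{-1/2+\Omega(1)}$. We show that $\delta\gg n^{-2/3}$ suffices, and is necessary when the offspring distribution is unknown. We also sharpen the single-child and concentration theorems of [1]. Lastly, that paper asks for an analysis without independent exposures, and we give one under arbitrary dependence of bounded range.

## 2 Single-Child Fraction

We first find how few internal nodes a $k$-ary tree can have in expectation. The plan is to bound the probability that a node is internal by a linear function of its numbers of descendants at each distance. Such a bound can be summed without knowing the shape of the tree.

Write $f(x)=1-(1-\delta)^x$, and let $D_v$ count the proper descendants of $v$, so that $\mathbb E[X]=\sum_v f(D_v)$. Put $\ell=\log_k\delta^{-1}$ and $w_j=k^{-j}(f(d_j)-f(d_{j-1}))$, so that $\phi=\sum_jw_j$.

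The number $w_j$ is the average of $\delta(1-\delta)^i$ over $d_{j-1}\le i<d_j$, and $d_j\le2k^j$. Hence $\delta(1-2\delta k^j)\le w_j\le\min(\delta,k^{-j})$. Summing gives
$$\delta(\ell-5)\le\sum_{j\le\ell}w_j\le\phi\le\min\left(\delta(\ell+2),\,2/k\right).\tag{2}$$
Since also $w_1\ge\frac12\min(\delta,k^{-1})$, we have $\phi=\Theta(\min(\delta,k^{-1})(1+\ell))$. Moreover $\phi\to0$ as $\delta\to0$, uniformly in $k$.

**Theorem 2.1.** *Let $T$ be a $k$-ary tree on $n$ nodes, and let $X^{(J)}$ count the nodes having an exposed proper descendant within distance $J$. Then*
$$\mathbb E[X^{(J)}]\ge n\sum_{j\le J}w_j-1,\qquad \mathbb E[X]\ge n\phi-1.$$
*If $T$ is a complete $k$-ary tree, then $\mathbb E[X]\le n\phi$.*

*Proof.* Let $n_j=n_j(v)\le k^j$ count the descendants of $v$ at distance $j$. Concavity of $f$, used twice, gives
$$f(n_1+\dots+n_j)-f(n_1+\dots+n_{j-1})\ge f(d_{j-1}+n_j)-f(d_{j-1})\ge w_jn_j .$$
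The sum $\sum_vn_j(v)$ is the number of nodes of depth at least $j$, which lies between $n-k^j$ and $n$. Summing over $v$ and $j$, and using $\sum_jk^jw_j=1$, proves both lower bounds. In a complete tree the displayed inequalities are equalities, which proves the upper bound. ∎

Extremal results for concave sums of subtree sizes also appear in work on tree balance [2]. Here the bound supplies leading constants for Theorem 2.1 and Corollary 2.3 of [1].

**Corollary 2.2.** *Fix $\gamma>0$, and let $\ell\to\infty$ and $\delta n\to\infty$. On any $k$-ary tree, with probability $1-e^{-\Omega(\delta n)}$, we have $X\ge(1-\gamma)\delta n\ell$, and at least a $1-(2+\gamma)/\ell$ fraction of the nodes of $T_\delta$ have exactly one child.*

*Proof.* Let $J=\lfloor\ell\rfloor$, so that $\mathbb E[X^{(J)}]\ge(1-o(1))\delta n\ell$. Grouping nodes by depth modulo $J$ splits $X^{(J)}$ into $J$ sums of independent indicators. Hölder's inequality, as in [7], gives
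$$\mathbb E\,e^{-\lambda X^{(J)}/J}\le\exp\left((e^{-\lambda}-1)\,\mathbb E[X^{(J)}]/J\right).$$
Markov's inequality with a small constant $\lambda>0$ proves the first claim. At most $2|E|$ nodes of $T_\delta$ are leaves or have several children. The second claim therefore follows from the first, with a smaller $\gamma$, and a Chernoff bound for $|E|$. ∎

## 3 Estimation

Specifying $T_\delta$ without its marks says that its leaves are exposed and that the nodes outside it are not. It places no condition on the other nodes. This gives the observation behind Lemma 3.1 of [1]:

> (∗) Given $T$ and the unmarked tree $T_\delta$, the internal nodes are exposed independently with probability $\delta$.

In particular $\mu=\mathbb E[Y]=\delta\sum_vf(D_v)$, which can only grow if we raise $\delta$ or add leaves to $T$.

By (∗), the error of $Y/X$ has a tail bound that is exponential in the random variable $X$. Our first step shows that, on every tree, $X$ can be replaced by its mean at almost no cost.

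**Lemma 3.1.** *Let $T$ be any tree, and let $Z$ be either $X$ or $|T_\delta|$. For $|t|\le1$,*
$$\mathbb E\,e^{t\delta Z}\le\exp\left(t(1+t)^2\,\delta\,\mathbb E[Z]\right).$$

*Proof.* Let $s_v=D_v$ if $Z=X$, and $s_v=D_v+1$ otherwise. Node $v$ is counted by $Z$ except with probability $e^{-\theta s_v}$, where $\theta=-\ln(1-\delta)\ge\delta$. Put $\lambda=t\delta$.

Let $Z_v$ be the number of counted nodes in the subtree of $v$, and $Z'_v$ the same number excluding $v$. Put $g_v=\mathbb E\,e^{\lambda Z_v}$ and $g'_v=\mathbb E\,e^{\lambda Z'_v}$. By independence, $g'_v$ is the product of $g_u$ over the children $u$ of $v$. If $v$ is not counted then $Z'_v=0$, and so
$$g_v=e^\lambda g'_v-(e^\lambda-1)e^{-\theta s_v}=g'_v\left[1+(e^\lambda-1)\left(1-e^{-\theta s_v}/g'_v\right)\right].$$
Since $0\le Z'_v\le s_v$, the number $g'_v$ lies between $1$ and $e^{\lambda s_v}$. For $\lambda\ge0$, this and the concavity of $1-e^{-x}$ give
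$$1-e^{-\theta s_v}/g'_v\le1-e^{-(\theta+\lambda)s_v}\le(1+\lambda/\theta)f(s_v).$$
For $-\theta\le\lambda<0$ both inequalities reverse, and $e^\lambda-1$ is negative. In either case,
$$\ln(g_v/g'_v)\le(e^\lambda-1)(1+\lambda/\theta)f(s_v)\le(e^\lambda-1)(1+t)f(s_v),$$
where the last step uses $\lambda(e^\lambda-1)\ge0$. Summed over $v$, the left side telescopes to $\ln\mathbb E\,e^{\lambda Z}$. Finally, $e^\lambda-1\le\lambda+\lambda^2\le\delta t(1+t)$. ∎

We use the Chernoff bound in the form $\Pr[|B-m|\ge am]\le2e^{-a^2m/(2+a)}$, for a binomial variable $B$ of mean $m$ and $0<a\le1$.

**Theorem 3.2.** *Let $T$ be any tree on $n$ nodes. If $a,b>0$ and $a+b=\epsilon/(1+\epsilon)$, then*
$$\Pr[\hat n\text{ fails}]\le2e^{-(1-a)a^2\mu/2}+2e^{-b^2\delta n/3}.$$
*In particular, $\Pr[\hat n\text{ fails}]\le4e^{-\epsilon^2\mu/48}$.*

*Proof.* Suppose that $|Y-\delta X|<a\delta X$ and $\big||E|-\delta n\big|<b\delta n$. Then $|\hat n/n-1|\le(a+b)/(1-a)\le\epsilon$.

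The second condition is violated with probability at most $2e^{-b^2\delta n/3}$. By (∗), the first is violated with probability at most $2\,\mathbb E\,e^{t\delta X}$, where $t=-a^2/(2+a)$. Since $a\le\frac12$,
$$-t(1+t)^2\ge\tfrac12a^2(1-a/2)(1-a^2)\ge\tfrac12a^2(1-a),$$
and Lemma 3.1 gives the bound. For the last assertion, take $a=b\in[\epsilon/4,1/4]$ and use $\mu\le\delta n$. ∎

### 3.1 Trees with a Given Maximum Degree

Let $R=R(n,k,\delta,\epsilon)$ be the infimum, over all randomized estimators, of the worst-case failure probability on $k$-ary trees with at least $n$ nodes sampled at rates at least $\delta$. Failure is always measured against the actual size of the tree. The estimator may depend on $n,k,\delta,\epsilon$. Write $\mu_*=\delta n\phi_k(\delta)$.

**Theorem 3.3.** *For every $\gamma>0$ there is a $c>0$ such that, for all $n\ge1$, all $k\ge2$, and all $0<\epsilon,\delta\le c$,*
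$$c\,e^{-(1+\gamma)\epsilon^2\mu_*/2}\le R\le5\,e^{-(1-\gamma)\epsilon^2\mu_*/2}.$$
*The upper bound is attained by $\hat n$.*

*Proof of the upper bound.* By Theorem 2.1, every admissible tree and rate have $\mu\ge\mu_*-1$. Apply Theorem 3.2 with $b=a\sqrt{3\phi/2}$. The failure probability is at most $5e^{-(1-a)a^2\mu_*/2}$, and $(1-a)a^2\ge(1-3\epsilon-3\sqrt\phi)\epsilon^2$. ∎

The lower bound uses the standard reduction to testing between two priors [13]. We construct two random trees, sampled at different rates, for which the shape of the revealed part has exactly the same distribution. The tree with the lower rate receives extra leaves, in just the quantity needed to compensate. All evidence about the rate then lies in about $n\phi$ coin flips.

**The construction.** Take integers $M,J\ge1$ and a number $\rho\in(0,1)$. Put $\delta_0=\delta$ and $\delta_1=\delta/\rho$, and assume $\delta_1<1$. Fix a $k$-ary tree with $M$ leaves and at most $1+Mk/(k-1)$ nodes, and call it the *crown*. Make each of its leaves the root of a complete $k$-ary tree of height $J$. The added nodes are called *slots*.

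Each slot is independently *fertile*, *sterile*, or *absent*. The tree $T$ consists of the crown and the non-absent slots whose proper ancestors outside the crown are all fertile. There are two hypotheses.

- Under $H_1$, a slot is fertile with probability $\rho$ and otherwise absent. The sampling rate is $\delta_1$. Let $z_v$ be the probability under $H_1$ that slot $v$ has no exposed proper descendant, given $v\in T$.
- Under $H_0$, slot $v$ is fertile with probability $\rho$, sterile with probability $(1-\rho)z_v$, and otherwise absent. The sampling rate is $\delta_0$.

Let $F$ be the unmarked forest of revealed slots. Let $N$ be the number of crown nodes plus the number of non-leaf nodes of $F$.

**Lemma 3.4.** *The forest $F$ has the same distribution under both hypotheses. Given $F$, the exposures of the $N$ nodes just described are independent Bernoulli$(\delta_i)$ variables under $H_i$. Together with $F$, they determine the observation.*

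*Proof.* Condition on the parent of slot $v$ being a crown node or a fertile node of $T$. We show, by induction on the height of $v$, that the revealed subtree at $v$ has the same law under both hypotheses.

If $v$ is fertile, the revealed subtrees at its child slots are independent. By induction their joint law $\Lambda$ is common to the two hypotheses. In particular, they are all empty with probability $z_v$. This includes the base case, in which there are no child slots and $z_v=1$.

Each outcome consisting of $v$ above a nonempty configuration $\omega$ has probability $\rho\Lambda(\omega)$ under both hypotheses. The outcome consisting of $v$ alone has probability $\rho z_v\delta_1=\delta z_v$ under $H_1$. Under $H_0$ it has probability
$$\big(\rho z_v+(1-\rho)z_v\big)\delta_0=\delta z_v .$$
The empty outcome takes the remaining probability, and the induction is complete.

The subtrees below the crown are independent, so the first claim follows. The second follows as (∗) did. The third holds because every leaf of $F$ is exposed. ∎

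*Proof of the lower bound in Theorem 3.3.* It suffices to show that
$$R\ge\exp\left(-(1+o(1))\epsilon^2\mu_*/2\right)\tag{3}$$
along every sequence of parameters with $\epsilon,\delta\to0$ and $\epsilon^2\mu_*\to\infty$. Indeed, (3) yields a $c_0>0$ such that $R\ge e^{-(1+\gamma)\epsilon^2\mu_*/2}$ whenever $\epsilon,\delta\le c_0$ and $\epsilon^2\mu_*\ge1/c_0$. If instead $\epsilon^2\mu_*<1/c_0$, we increase $n$ until $\epsilon^2\mu_*\in[1/c_0,1/c_0+1]$. This cannot increase $R$, so $R$ is bounded below by a constant.

By passing to subsequences, we may assume that $\ell$ either tends to infinity or stays bounded. Fix $\eta>0$ and set
$$b=\epsilon\phi^{1/4},\quad \rho=1-2\epsilon-2b,\quad \kappa=k\rho,\quad m_j=\kappa+\dots+\kappa^j,\quad K=\min(\sqrt{\mu_*},\ln\delta^{-1}).$$
Then $K\to\infty$, and eventually $\kappa\ge3/2$. Let $J$ be the least integer with $\kappa^J\ge K/\delta$, and let $M=\lceil(1+\eta)n/m_J\rceil$. By (2),
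$$m_J\le3\kappa^J\le3kK/\delta\le6Kn/\mu_*=o(n).$$
Thus $Mm_J=(1+\eta+o(1))n$.

*Step 1: there are few coin flips.* Under $H_1$, the tree contains $M\kappa^{J-j}$ slots of height $j$ in expectation, and each has $m_j$ proper descendants in expectation. Concavity in the rate gives $1-(1-\delta_1)^D\le f(D)/\rho$ for integers $D\ge0$. By Jensen's inequality,
$$\mathbb E[N]\le1+MQ,\qquad Q=\frac k{k-1}+\frac1\rho\sum_{j=1}^{J-1}\kappa^{J-j}f(m_j).$$
We claim that $Q/m_J\le(1+o(1))\phi$.

If $\ell\to\infty$, then $J=(1+o(1))\ell$. Also $\kappa^{J-j}f(m_j)\le\delta\kappa^{J-j}m_j\le\delta m_J$. Hence $Q/m_J\le2\delta+\delta J/\rho$, and the claim follows from (2).

If $\ell$ is bounded, then $k\to\infty$ and $J$ is bounded. Consequently $\rho^J\to1$. Using $m_J\ge\kappa^J$ and $f(d_J)\ge1-e^{-K}\to1$, we get
$$Q/m_J\le(1+o(1))\sum_{j\le J}k^{-j}f(d_j).$$
Summation by parts gives $\phi=(1-1/k)\sum_{j\ge1}k^{-j}f(d_j)$, which proves the claim.

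As $n\phi\to\infty$, we conclude that $\mathbb E[N]\le(1+\eta+o(1))n\phi$.

*Step 2: there are many leaves.* Put $N_0=\lceil(1+2\eta)n\phi\rceil$. Let $G$ be the event that $N\le N_0$ and $F$ has at least $(1+b)\delta_1n$ leaves. By Lemma 3.4 we may compute its probability under $H_1$.

Below each crown leaf grows a branching process with offspring mean $\kappa$ and variance $\kappa(1-\rho)$. Its $j$th generation has variance $(1-\rho)\kappa^j(\kappa^j-1)/(\kappa-1)\le2(1-\rho)\kappa^{2j}$. The number of slots in $T$ therefore has mean $Mm_J$ and standard deviation at most $\sqrt{2(1-\rho)}\,Mm_J=o(n)$.

Since $\delta n\to\infty$, with probability $1-o(1)$ there are $(1+\eta+o(1))\delta_1n$ exposed slots. The expected number of exposed slots that are not leaves of $F$ is at most $\delta_1\mathbb E[N]=o(\delta n)$. So the condition on leaves holds with probability $1-o(1)$. Markov's inequality for $N$ now gives $\Pr[G]\ge\eta/(1+2\eta)-o(1)$.

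*Step 3: an estimator gives a test.* Let $\tilde n$ be an estimator with worst-case failure probability $p$. The choice of $\rho$ ensures that
$$\delta_0\frac{1+b}{1-\epsilon}<\delta_1\frac{1-b}{1+\epsilon}.$$
Choose between the hypotheses by comparing $|E|/\tilde n$ with a threshold between these numbers. Under $H_i$, this test is correct whenever $\tilde n$ succeeds and $|E|$ is within a factor $1\pm b$ of $\delta_i|T|$.

Given any $T$ with at least $n$ nodes, the test thus errs with probability at most $p+2e^{-b^2\delta n/3}$. Given any smaller $T$, the event $G$ has probability at most $2e^{-b^2\delta n/3}$, since it forces $|E|\ge(1+b)\delta_1n$. Hence
$$\sum_{i=0,1}\Pr{}_{H_i}[G\text{ and the test errs}]\le2p+4e^{-\epsilon^2\mu_*/(3\sqrt\phi)}.\tag{4}$$

*Step 4: no test is too accurate.* Let $P_0,P_1,P_*$ be the laws of $N_0$ independent bits with means $\delta_0$, $\delta_1$ and $(\delta_0+\delta_1)/2$. Given a forest $F$ in $G$, the test depends on at most $N_0$ such bits. By Lemma 3.4, the left side of (4) is at least
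$$\Pr[G]\sum_x\min(P_0(x),P_1(x)).$$
We have $\delta_1-\delta_0=(2+o(1))\epsilon\delta$. A second-order expansion shows that, under $P_*$, each of the two variables $\ln(P_*/P_i)$ has mean $(1+o(1))\epsilon^2\delta N_0/2$ and variance $O(\epsilon^2\delta N_0)$. By Chebyshev's inequality, both are at most $(1+o(1))\epsilon^2\delta N_0/2$ on a set of $P_*$-probability $1-o(1)$. Summing over this set,
$$\sum_x\min(P_0(x),P_1(x))\ge\exp\left(-(1+2\eta+o(1))\epsilon^2\mu_*/2\right).$$
The last term of (4) is negligible in comparison, because $\phi\to0$. Since $\eta$ was arbitrary, (3) follows. ∎

In particular, for fixed $k$ and $\delta\to0$, estimation with vanishing relative error and vanishing failure probability is possible if and only if $\delta\gg(n\log n)^{-1/2}$.

### 3.2 Arbitrary Trees

Theorem 3.2 gives relative error $O(\mu^{-1/2})$ on $T$ once $\mu$ is large, and the guarantee persists when we add leaves or raise the rate. We now show that it cannot be improved, whatever the shape of $T$. The idea is again to offset a lower rate with extra leaves. The offset is now only approximate, and we measure what remains by Fisher information.

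**Theorem 3.5.** *There is an absolute constant $c>0$ with the following property. Let $T$ have $n\ge1/c$ nodes, let $\delta\le c$, and let $\epsilon\le c\min(1,\mu^{-1/2})$, where $\mu$ is computed from $T$ and $\delta$. Every estimator, even one designed for $T$ and $\delta$, fails with probability at least $1/3$ on some tree obtained by attaching at most $3n$ new leaves to $T$, at some rate in $[\delta,2\delta]$.*

*Proof.* Let $x\in[\delta,2\delta]$. For each node $v$ with $k_v\ge1$ children, put $\nu_v=k_v(3\delta-x)$, and attach an independent Poisson$(\nu_v/x)$ number of new leaves to $v$. Sample the resulting tree $T'$ at rate $x$. A node $v$ of $T$ is then internal with probability
$$1-\left((1-x)e^{x-3\delta}\right)^{D_v}\le1-(1-3\delta)^{D_v}\le3f(D_v).$$
So $T'$ has at most $3\mu/\delta$ internal nodes in expectation.

Process the non-leaf nodes of $T$, children before parents. At $v$, let $A_v$ be the set of its internal children. Record the exposures of the nodes in $A_v$, and the number $S$ of other children, old or new, that are exposed. At the end, record the exposure of the root. This record determines the observation.

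The entries made before $v$ determine $A_v$ and do not involve the exposures of the children of $v$. Given these entries, the exposures in $A_v$ are independent Bernoulli$(x)$ variables. Independently of them, $S=S_1+S_2$, where $S_1\sim\mathrm{Bin}(j,x)$ with $j=k_v-|A_v|$, and $S_2\sim\mathrm{Poisson}(\nu_v)$ is independent of $S_1$.

For bounded $h$, differentiating the binomial and Poisson laws gives
$$\frac d{dx}\mathbb E\,h(S)=\mathbb E\left[\left(\frac{j-S_1}{1-x}-k_v\right)\big(h(S+1)-h(S)\big)\right]=\mathbb E\left[\left(\frac{j-S_1}{1-x}-k_v\right)\left(\frac{S_2}{\nu_v}-1\right)h(S)\right].$$
The second equality uses the Poisson identity $\mathbb E[S_2\,g(S_2)]=\nu_v\mathbb E[g(S_2+1)]$. Thus the score of $S$ is the conditional expectation, given $S$, of a product of two independent factors. As $\nu_v\ge k_v\delta$, the Fisher information of $S$ is at most
$$\left(|A_v|^2+\frac{jx}{1-x}\right)\frac1{\nu_v}\le\frac{|A_v|}\delta+4 .$$

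Each recorded exposure has information $1/(x(1-x))\le2/\delta$. Each non-leaf node of $T$ has $f(D_v)\ge\delta$, so there are at most $\mu/\delta^2$ of them. By the chain rule, the whole record has information
$$I(x)\le\frac2\delta\left(\frac{3\mu}\delta+1\right)+\frac{3\mu}{\delta^2}+\frac{4\mu}{\delta^2}\le\frac{13\mu+2}{\delta^2}.$$
Put $\Delta=\min(1,\mu^{-1/2})/20$. By Cauchy–Schwarz, the records for $x=\delta$ and $x=(1+\Delta)\delta$ are at total variation distance at most $\frac12\int\sqrt{I(x)}\,dx<1/10$.

On the other hand, $|T'|$ has mean $1+3\delta(n-1)/x$ and variance at most $2n$. The two means differ by at least $\Delta n$. Each size is within $\Delta n/4$ of its mean except with probability $32/(\Delta^2n)$, which is $O(c)$ because $\mu\le\delta n$. On this event at most $3n$ leaves were added, and for small $c$ a successful estimate is closer to the correct mean than to the other one.

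An estimator failing with probability below $1/3$ on all the stated instances would therefore distinguish the two records with total error at most $2/3+O(c)$. For small $c$ this is below $9/10$, a contradiction. ∎

### 3.3 Critical Branching Processes

We now let $T$ be a Galton–Watson tree conditioned on its size. The offspring distribution $\xi$ has mean $1$ and finite positive variance. We will show that about $n\sqrt\delta$ nodes have at least $1/\delta$ descendants, which makes $\mu$ of order $\delta^{3/2}n$.

We use the following classical facts; see [8]. A *code* is the list of child counts of a finite tree in depth-first order. Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$, with partial sums $\Sigma_j$.

- Exactly one initial segment of the sequence is a code, almost surely, and it describes the unconditioned tree. Its length is $j$ with probability $p_j=\Pr[\Sigma_j=j-1]/j$. This is $\Theta(j^{-3/2})$ for large $j\equiv1$ modulo the greatest common divisor of the support, and zero in the other residue classes.
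- Condition on $\Sigma_n=n-1$ and arrange $\xi_1,\dots,\xi_n$ on a circle. One rotation is the code of the conditioned tree. A node has a subtree of size $j$ exactly when a code of length $j$ starts at its position.

**Theorem 3.6.** *(a) Fix $\xi$, and let $\delta\to0$ with $\delta\ge n^{-2/3}$. On the tree conditioned to have $n$ nodes, $\hat n$ fails with probability at most $4e^{-\Omega(\epsilon^2\delta^{3/2}n)}+e^{-\Omega(\delta n)}$.*

*(b) Fix $K>0$, and let $\delta=Kn^{-2/3}$ and $\epsilon=1/10$. As $n\to\infty$, every estimator fails with probability $\Omega(1)$ for some $\xi$ with variance in $[1,2]$, some conditioned size at least $n$, and some rate in $\{\delta,2\delta\}$.*

*Proof.* (a) Let $t=\lceil1/\delta\rceil$, and cut the unconditioned sequence $\xi_1,\dots,\xi_n$ into $\lfloor n/(3t)\rfloor$ blocks of length $3t$. In one block, let $U$ count those of the first $t$ positions at which a code of length in $(t,2t]$ starts. Then $\mathbb E[U]=\Theta(\sqrt t)$.

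If positions $i<j$ are both counted, the code starting at $i$ has not ended before $j$. That event has probability $O((j-i)^{-1/2})$ and is independent of the terms from $j$ onward. Summing over pairs gives $\mathbb E[U^2]=O(t)$. By the Paley–Zygmund inequality, $U=\Omega(\sqrt t)$ with probability $\Omega(1)$.

The blocks are independent, so their total is $\Omega(n/\sqrt t)$ except with probability $e^{-\Omega(\delta n)}$. This remains true after conditioning on $\Sigma_n=n-1$, an event of probability $\Theta(n^{-1/2})$. Every counted node has $f(D_v)\ge1-1/e$. Hence $\mu=\Omega(\delta^{3/2}n)$, and Theorem 3.2 applies.

(b) Under $H_1$, sample an unconditioned Poisson$(1)$ tree at rate $2\delta$. Let $z$ be the probability that its root is not internal. Under $H_0$, attach an independent Poisson$(z)$ number of new leaves to every node of a Poisson$(1)$ tree, and sample at rate $\delta$. Conditioned on any size above $1$, the latter is a conditioned Galton–Watson tree. Its offspring distribution is Poisson$(1+z)$ with probability $1/(1+z)$ and zero otherwise, which has mean $1$ and variance $1+z$.

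We first compare the unmarked revealed trees. We have $z=\exp(-(1-z)-2\delta z)$. The corresponding probability under $H_0$ solves $y=\exp(-(1-y)-\delta y-\delta z)$. The right side is a contraction on $[0,1]$, so $y=z$.

Under either hypothesis, the numbers of children of the root whose revealed subtrees have the various nonempty shapes $\omega$ are independent Poisson variables. Call their means $\lambda_\omega$. For the one-node shape, $\lambda_\omega=2\delta z$ under both hypotheses. For a larger shape, $\lambda_\omega$ is the probability that the whole revealed tree has shape $\omega$, namely
$$\lambda_\omega=z\prod_{\sigma}\lambda_\sigma^{r_\sigma}/r_\sigma!,$$
where $r_\sigma$ counts the root's subtrees of shape $\sigma$ in $\omega$. By induction on size, every shape with at least two nodes is equally likely under the two hypotheses.

Let $G$ be the event that the revealed tree has at least $3\delta n$ leaves and at most $Cn\sqrt\delta$ internal nodes. Under $H_1$, the size $s$ of $T$ lies in $[2n,3n]$ with probability $\Omega(n^{-1/2})$. Given such an $s$, the expected number of subtrees of size $j$ is
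$$\frac{s\,p_j\Pr[\Sigma_{s-j}=s-j]}{\Pr[\Sigma_s=s-1]}=O\left(s^{3/2}j^{-3/2}(s-j+1)^{-1/2}\right).$$
Multiplying by $\min(1,2\delta j)$ and summing gives $\mathbb E[X\mid s]=O(n\sqrt\delta)$, and so $\mathbb E[Y\mid s]=O(1)$. Also $|E|\ge(4-o(1))\delta n$ with probability $1-o(1)$. Thus $\Pr[G]=\Omega(n^{-1/2})$ for a large constant $C$.

Given any shape in $G$, under either hypothesis no internal node is exposed with probability at least $(1-2\delta)^{Cn\sqrt\delta}=\Omega(1)$. So for every test, the probabilities of erring on $G$ under the two hypotheses sum to $\Omega(n^{-1/2})$.

Now let $\tilde n$ fail with probability at most $p$ on all the instances in (b), and compare $|E|/\tilde n$ with $1.4\,\delta$. Under both hypotheses $\Pr[|T|\ge n]=O(n^{-1/2})$. For $H_0$, this holds because a tree with under $n/4$ nodes grows to size $n$ with probability $e^{-\Omega(n)}$. As in Step 3 above, with $b=1/10$, the test errs on $G$ with probability at most $O(pn^{-1/2})+e^{-\Omega(\delta n)}$. Hence $p=\Omega(1)$. ∎

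## 4 Concentration

Lemma 3.1 also controls the size of the revealed tree. Without a bound on the height, Theorem 4.2 of [1] places $|T_\delta|$ within a factor $1\pm\epsilon$ of its mean with probability $1-\eta$, provided $\delta=\Omega(\ln^2(n/\eta)/\sqrt{n\epsilon^3\eta})$. We remove the logarithms of $n$ and improve the dependence on $\eta$ exponentially.

**Theorem 4.1.** *For every tree, with $m=\mathbb E|T_\delta|$,*
$$\Pr\left[\big||T_\delta|-m\big|\ge\epsilon m\right]\le2e^{-\epsilon^2\delta m/12}.$$
*In particular, this probability is at most $\eta$ whenever $\delta\ge\sqrt{12\ln(2/\eta)/(\epsilon^2n)}$.*

*Proof.* For $|t|\le1$ we have $t(1+t)^2\le t+3t^2$. Apply Lemma 3.1 and Markov's inequality with $t=\pm\epsilon/6$. The last claim uses $m\ge\delta n$. ∎

Section 4 of [1] gives trees on which concentration fails when $\delta=o(n^{-1/2})$. For small constant $\epsilon$ and $\eta$, the worst-case threshold is therefore $\Theta(n^{-1/2})$.

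## 5 The Iraq-War Petition and Dependent Exposures

For the Iraq-War petition, [1] reports that 48 of the 5,351 internal nodes within ten hops of a leaf are exposed, against 15 of the other 12,211. The suggested explanation is that friends post to the same mailing lists. Such dependence undermines $\hat n$, because the exposure of a node becomes correlated with the event that it is internal. Our remedy is to use a node only when a distant descendant reveals it.

Call the exposures *$r$-dependent* if each has probability $\delta$, and the exposures on any two sets of nodes at distance greater than $r$ in $T$ are independent. Call a node *high* if it has an exposed descendant more than $r$ levels below it. This can be read off from $T_\delta$. Let $X_r$ count the high nodes and $Y_r$ the exposed high nodes, and put
$$\hat n_r=|E|\cdot X_r/Y_r,\qquad \mu_r=\delta\,\mathbb E[X_r].$$

**Theorem 5.1.** *Suppose that the exposures are $r$-dependent, that $\mu_r>0$, and that every ball of radius $r$ in $T$ has at most $B$ nodes. Then $\hat n_r$ fails with probability $O(B/(\epsilon^2\mu_r))$. On $k$-ary trees, with $k,r$ fixed, $\delta\to0$ and $\delta n\to\infty$, we have $\mu_r=\Omega(\delta^2n\log\delta^{-1})$.*

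*Proof.* Let $e_v$ and $h_v$ indicate that $v$ is exposed and high, respectively, and put $W_v=(e_v-\delta)h_v$. The two factors are independent, so $\mathbb E[W_v]=0$ and $\mathbb E[W_v^2]\le\delta\,\mathbb E[h_v]$.

Let $u,v$ be at distance greater than $r$, named so that $u$ is not a descendant of $v$. The whole subtree of $v$ is then at distance greater than $r$ from $u$. So $e_u$ is independent of $(h_u,W_v)$, and $\mathbb E[W_uW_v]=0$. For the other pairs we use $2|W_uW_v|\le W_u^2+W_v^2$. This gives
$$\mathbb E[(Y_r-\delta X_r)^2]\le B\mu_r,$$
and in the same way $\mathrm{Var}\,|E|\le B\delta n$.

Next we bound the variance of $X_r$. If neither of $u,v$ is an ancestor of the other, then $h_u$ and $h_v$ are independent. Suppose that $u$ is $i\ge0$ levels above $v$ and $\mathbb E[h_v]>0$. Then $h_u\ge h_v$, and the nodes more than $r$ levels below $u$ include a path with $i+1$ nodes. Every $(r+1)$th node of this path gives a mutually independent family, so
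$$\mathrm{Cov}(h_u,h_v)=\mathbb E[h_v]\Pr[h_u=0]\le\mathbb E[h_v]\,(1-\delta)^{\lceil(i+1)/(r+1)\rceil}.$$
Summing over $i$ and $v$ gives $\mathrm{Var}(\delta X_r)\le2(r+1)\mu_r\le2B\mu_r$.

By Chebyshev's inequality and $\mu_r\le\delta n$, except with probability $O(B/(\epsilon^2\mu_r))$ we have
$$\delta X_r\ge\mu_r/2,\qquad|Y_r-\delta X_r|\le\epsilon\mu_r/8,\qquad\big||E|-\delta n\big|\le\epsilon\delta n/8.$$
These imply $|\hat n_r-n|\le\epsilon n$.

For the last claim let $J=\lfloor\ell\rfloor-1$, and let $a_v\le d_J\le1/\delta$ count the descendants of $v$ at distances $r+1,\dots,J$. Greedy selection finds at least $a_v/B$ of them at pairwise distance greater than $r$. Hence $\mathbb E[h_v]\ge1-e^{-\delta a_v/B}\ge\delta a_v/(2B)$. Counting by depth as in Theorem 2.1 gives $\sum_va_v\ge(J-r)(n-1/\delta)$. Finally, $B$ can be bounded in terms of $k$ and $r$. ∎

Thus, on trees of bounded degree, dependence of any fixed range leaves the threshold at $\delta\gg(n\log n)^{-1/2}$. This is optimal by Theorem 3.3, since independent exposures are a special case. The published petition counts classify nodes by distance to the nearest leaf rather than by height, so they do not determine $\hat n_r$, and we do not report a revised figure.

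## 6 Conclusion

The accuracy with which a diffusion tree can be counted is governed by the number of exposed nodes that are also ancestors of exposed nodes. At small sampling rates, the rest of the observed structure cannot improve even the leading constant of the worst-case exponent.

Two questions remain. Our exact constant concerns small $\epsilon$ and $\delta$, and for a fixed larger $\epsilon$ an estimator might profit from knowing the degree bound. In addition, we have relaxed independence while keeping a common exposure probability. It would be useful to know which forms of variation in this probability still allow the size to be recovered.
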